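\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\Cop}{C^{(\textnormal{open})}}
\newcommand{\Ccl}{C^{(\textnormal{closed})}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\acc}{acc}

\begin{document}

\title{Capacity-Distortion Tradeoffs for Joint Communication and Sensing with Ergodic Markov States: Open and Closed Loop Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
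We study joint communication and sensing (JCAS) when the transmitter causally estimates an ergodic Markov state that is known to the receiver.
The channel input and the received symbol take finitely many values, and the distortion is bounded.
We give multi-letter formulas for the capacity-distortion function under both closed and open loop encoding, provided that the state is stationary or that a noise condition holds.
Under the noise condition, finite-letter inner and outer bounds converge to the capacity region with an explicit gap, which is $O(1/k)$ for $k$ letters if the state space is finite.
Without that condition, no algorithm approximates the function for all finite models.
The open loop formula of Lindstrom and Bloch turns out to be only an upper bound.
For stationary, noisy, finite-state models with an identifiable input, we determine exactly when it is tight.
Two beam pointing examples illustrate the results.
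\end{abstract}

\section{Introduction}\label{sec:intro}
In Joint Communication and Sensing (JCAS), one waveform both carries a message and probes the environment.
When the sensed state is i.i.d., each input letter has its own sensing cost.
The tradeoff between rate and distortion is then a single-letter capacity-cost function, and adapting the inputs to past measurements gains nothing \cite{zhang,kobayashi,ahmadipour}.
With a moving target, the estimation error depends on the order of the inputs, and past measurements tell the transmitter where to look next.

Several works treat states with memory.
The closest is that of Lindstrom and Bloch \cite{lb}, whose Theorem 1 states that the open loop capacity-distortion function for a Markov state equals
\begin{equation}\label{eq:F}
F(D)\triangleq\lim_{n\to\infty}\ \max_{P_{X^n}:\,E[c(X^n)]\leq nD}\ \frac1n\sum_{i=1}^n I(X_i;Y_i|S_i),
\end{equation}
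where $c(x^n)$ is the total distortion of the Bayesian filter.
Chen et al.\ \cite{chen} give information-spectrum formulas for general states, with a noncausal estimator and an encoder that does not use the echoes.
Nikbakht et al.\ \cite{nikbakht} state a directed information formula for causal estimation and specialize it to unifilar channels with perfect output feedback.
Mohajer et al.\ \cite{mohajer} obtain outer bounds for the adaptive tracking of a Gauss-Markov target.
To our knowledge, none of these works gives the closed loop tradeoff for general echoes, or finite-letter bounds that converge to it.

We consider the model of \cite{lb} with an ergodic chain and a bounded distortion, and we remove the open loop restriction.
We call the model \emph{noisy} if it meets one of two conditions given in Section \ref{sec:model}.
Additive Gaussian measurement noise is enough, and so is a positive probability of missing the echo.
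Our results are as follows.
\begin{enumerate}
\item Theorem \ref{thm:main} gives the closed and open loop capacity-distortion functions when the model is noisy or the chain is stationary.
It also places the capacity region between two $k$-letter regions.
For noisy models their distance vanishes, and it is $O(1/k)$ if the state space is finite.
\item Theorem \ref{thm:rigid} concerns stationary, noisy, finite-state models in which the input law can be identified from the receiver's observations.
Whenever the distortion constraint is strictly feasible and lowers $F$, the open loop capacity is strictly below (\ref{eq:F}), unless the sensing cost is essentially single-letter.
In an example, (\ref{eq:F}) equals one bit while the open loop capacity is arbitrarily close to zero.
\item Theorem \ref{thm:uncomp} shows that the noise condition cannot be dropped.
Without it, neither function can be approximated by an algorithm, even for finite stationary ergodic chains.
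\end{enumerate}

Several of our tools are classical.
Coding over strategies is due to Shannon \cite{shannon}; see \cite{kramer,lielia} for its use with noisy feedback.
Upper bounds that reveal a state at the start of each block go back to Gallager \cite{gallager}; see also \cite{huang}.
There, revealing the state to the receiver changes the mutual information by a bounded amount.
Here it is also revealed to the encoder and the estimator, and its effect can grow linearly with the block length.
Lemma \ref{lem:gap} controls this effect.
It extends the reset arguments of partially observed control \cite{platzman,chatterjee} to a mutual information objective and to chains that need not be uniformly ergodic.
Probabilistic automata were used in \cite{elkouss,agarwal} to prove uncomputability for channels whose state is driven by the input.
Our state ignores the input, so we store the computation in the estimator's knowledge, using a filter that does not forget, as in Kaijser's example \cite{kaijser}.

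Notation is collected in Section \ref{sec:notation} and the model in Section \ref{sec:model}.
The general results appear in Section \ref{sec:results} and the beam pointing examples in Section \ref{sec:example}.
Proofs are in the appendices.

\section{Notation}\label{sec:notation}
We write $x^n=(x_1,\dots,x_n)$ and $x_i^j=(x_i,\dots,x_j)$, and $vw$ for the concatenation of two words.
Logarithms are natural, and $H_b$ is the binary entropy function.
The total mass of a finite measure $\rho$ is $|\rho|$, and $\rho\wedge\rho'$ is the largest measure below both $\rho$ and $\rho'$.
The total variation distance between two laws is $\|P-P'\|=1-|P\wedge P'|$.
Absolute continuity is written $\ll$, and closure is written $\cl$.

\section{System Model}\label{sec:model}
A transmitter sends a uniform message $W\in\{1,\dots,M\}$ over a memoryless state dependent channel $P_{YZ|XS}$.
The receiver observes $Y_i$, and the measurement $Z_i$ returns to the transmitter.
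The alphabets $\cX$ and $\cY$ are finite, with $|\cY|\geq2$.
The spaces $\cS$, $\hat\cS$ and $\cZ$ are standard Borel, and all maps are measurable.

The state sequence $S_0,S_1,\dots$ is a Markov chain with kernel $T$, independent of the message and unaffected by the inputs.
The law $\mu$ of $S_0$ is known and may be a point mass.
Throughout the paper the chain is \emph{ergodic}: there is a law $\pi$ such that
\begin{equation}
\|T^n(s,\cdot)-\pi\|\to0\quad\text{for every }s\in\cS.
\end{equation}
It follows that $\pi$ is invariant and that $\beta_n\triangleq\|\mu T^n-\pi\|\to0$.
The per-letter distortion is a fixed map $d:\cS\times\hat\cS\to[0,\Dmax]$.

An $(M,n)$ closed loop code consists of
\begin{enumerate}
\item encoders $X_i=f_i(W,Z^{i-1})$;
\item causal estimators $\hat S_i=g_i(X^i,Z^i)$;
\item a decoder $\hat W=h(Y^n,S^n)$.
\end{enumerate}
The code is open loop if the $f_i$ ignore $Z^{i-1}$.

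\begin{definition}[Achievability]
A pair $(R,D)\in\mathbb R^2$ is achievable if, for every $\varepsilon>0$, there are codes of arbitrarily large length $n$ with
\begin{equation}\label{eq:ach}
\max_m\PP(\hat W\neq m|W=m)\leq\varepsilon,\qquad
\frac1n\sum_{i=1}^nE[d(S_i,\hat S_i)]\leq D+\varepsilon,\qquad
\frac1n\log M\geq R-\varepsilon.
\end{equation}
\end{definition}

The achievable pairs form a closed set $\cC$.
Let $C(D)=\sup\{R:(R,D)\in\cC\}$, and let $\Dmin$ be the least $D$ with $(0,D)\in\cC$.
Each of these objects has an open loop and a closed loop version.
A statement that names neither holds for each.

\begin{definition}[Noisy model]
The model is noisy if at least one of the following holds.
\begin{itemize}
\item[(N1)] For each $x$ there is a law $\nu_x$ on $\cZ$ with $\nu_x\ll P_{Z|XS}(\cdot|x,s)$ for all $s$.
\item[(N2)] $\pi\ll T(s,\cdot)$ for all $s$.
\end{itemize}
\end{definition}

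\begin{remark}
Condition (N1) places no further restriction on the dynamics, and (N2) places none on the measurements.
Ergodicity replaces the information stability assumed in the proof in \cite{lb}.
It holds for finite irreducible aperiodic chains and for stable controllable Gauss-Markov models, but not for unstable ones.
We omit the time-zero distortion term of \cite{lb}, which vanishes in the average.
\end{remark}

\section{Main Results}\label{sec:results}
We compare two kinds of finite experiment.
In one the transmitter starts with no knowledge of the state, and in the other it may know the initial state.

\begin{definition}[Schemes]
A $k$-letter scheme consists of a standard Borel random variable $U$ and maps
\begin{equation}
X_i=f_i(U,Z^{i-1}),\qquad \hat S_i=g_i(U,Z^i),\qquad i=1,\dots,k,
\end{equation}
run over the channel with $S_0\sim\pi$.
In the open loop case the $f_i$ depend on $U$ only.
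The scheme is \emph{blind} if $U$ is independent of $S_0^k$, and \emph{informed} if $U-S_0-S^k$ is a Markov chain.
The region $\cL_k$ is the closure of the set of pairs satisfying
\begin{equation}\label{eq:pair}
R\leq\frac1kI(U;Y^k|S_0^k),\qquad D\geq\frac1k\sum_{i=1}^kE[d(S_i,\hat S_i)]
\end{equation}
for some blind scheme.
The region $\cU_k$ is defined likewise with informed schemes.
\end{definition}

Both regions are convex, since a time-sharing variable can be appended to $U$.
For a blind scheme the conditioning on $S_0$ can be dropped.
The \emph{sensing cost} of a fixed input word is
\begin{equation}
c(x^k)\triangleq\sum_{i=1}^k\inf_gE[d(S_i,g(Z^i))],
\end{equation}
computed with $S_0\sim\pi$.
This is the total distortion of the Bayesian filter of \cite[Lemma 1]{lb}.
In the open loop case, $\cL_k$ is thus generated by the pairs $\frac1k\big(I(X^k;Y^k|S^k),E[c(X^k)]\big)$, with $X^k$ independent of the states.

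The distance between $\cL_k$ and $\cU_k$ is governed by the following quantities.
For an integer $t\geq1$, numbers $\alpha,\delta\in(0,1]$, and arbitrary laws $(\nu_x)_{x\in\cX}$ on $\cZ$, let
\begin{align}
\eta_1&=\int\Big(1-\big|\pi\wedge\alpha^{-1}T^t(s,\cdot)\big|\Big)\pi(ds),\\
\eta_2&=(t-1)\int\max_x\Big(1-\big|\nu_x\wedge\delta^{-1}P_{Z|XS}(\cdot|x,s)\big|\Big)\pi(ds),
\end{align}
and define
\begin{equation}\label{eq:xi}
\xi_k\triangleq\inf_{t,\alpha,\delta,\nu}\left\{\frac{t+1}{k\alpha\delta^{t-1}}+\eta_1+\frac{\eta_2}{\alpha}\right\}.
\end{equation}

\begin{lemma}\label{lem:gap}
For every $k\geq1$,
\begin{equation}\label{eq:gap}
(R,D)\in\cU_k\ \Longrightarrow\ \big(R-\xi_k\log|\cY|,\ D+\xi_k\Dmax\big)\in\cL_k.
\end{equation}
If the model is noisy, then $\xi_k\to0$.
If in addition $\cS$ is finite, then $\xi_k=O(1/k)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:gap}.
\end{proof}

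\begin{theorem}\label{thm:main}
For the ergodic model of Section \ref{sec:model}, the following hold in both open and closed loop.
\begin{enumerate}
\item[(a)] For every initial law $\mu$ and every $k$, we have $\cL_k\subseteq\cC\subseteq\cU_k$. The two bounds differ by at most the shift in (\ref{eq:gap}).
\item[(b)] If the model is noisy, then $\cC=\bigcap_k\cU_k$, and this region does not depend on $\mu$.
\item[(c)] If the model is noisy or $\mu=\pi$, then $\cC=\cl\bigcup_k\cL_k$. The function $C$ is concave, and for $D>\Dmin$,
\begin{align}
\Ccl(D)&=\lim_{n\to\infty}\ \sup\ \frac1nI(U;Y^n|S^n),\label{eq:closed}\\
\Cop(D)&=\lim_{n\to\infty}\ \max_{P_{X^n}:\,E[c(X^n)]\leq nD}\ \frac1nI(X^n;Y^n|S^n).\label{eq:open}
\end{align}
The supremum in (\ref{eq:closed}) is over blind closed loop $n$-letter schemes with average distortion at most $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
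\end{proof}

For i.i.d.\ states $\cU_1=\cL_1$, so part (a) recovers the single-letter formula of \cite{kobayashi}.
Part (b) says that, in a noisy model, tracking a target from a known position is asymptotically no easier than acquiring it first.

\begin{remark}[Computation]\label{rem:comp}
Let $C_k(D)=\sup\{R:(R,D)\in\cL_k\}$.
Part (a) gives
\begin{equation}\label{eq:bracket}
C_k(D)\leq C(D)\leq C_k(D+\xi_k\Dmax)+\xi_k\log|\cY|.
\end{equation}
Suppose that the model is noisy, that all alphabets are finite, and that $D>\Dmin$ is fixed.
The concave function $C$ is Lipschitz near $D$, so by (\ref{eq:gap}) both sides of (\ref{eq:bracket}) are within $O(1/k)$ of $C(D)$.
Moreover, $U$ can be replaced by the maps that it selects, of which there are finitely many.
Then $C_k$ is the capacity-cost function of a finite channel and can be evaluated by Blahut's algorithm \cite{blahut}.
For rational data, $C(D)$ can therefore be computed to any accuracy.
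We make no claim of efficiency.
\end{remark}

\begin{remark}[Squared error]\label{rem:mse}
Parts (b) and (c) also hold for squared error on a Euclidean space, provided that the variables $\|S_i\|^2$ are uniformly integrable.
This is shown at the end of Appendix \ref{app:main}.
\end{remark}

We next compare (\ref{eq:open}) with (\ref{eq:F}), taking $\mu=\pi$.
The converse in \cite{lb} shows that $\Cop(D)\leq F(D)$.
The achievability proof there uses i.i.d.\ codewords, whereas the constraint in (\ref{eq:F}) may be met only by a law with memory.
To decide when this matters, we first show that the cost is almost additive over words.

\begin{lemma}\label{lem:quasi}
If the model is noisy and $\cS$ is finite, there is a constant $L$ such that, for all input words $v$ and $w$,
\begin{equation}\label{eq:quasi}
c(v)+c(w)-L\leq c(vw)\leq c(v)+c(w).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:quasi}.
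\end{proof}

We call the input \emph{identifiable} if, for every $k$, distinct laws of $X^k$, independent of the states, give distinct laws of $(S^k,Y^k)$.
This holds, for instance, if the matrix $P_{Y|XS}(\cdot|\cdot,s)$ has linearly independent rows for every $s$.
For a law $P$ on $\cX$, let $\mathsf I(P)=I(X;Y|S)$ with $(X,S)\sim P\times\pi$, and let
\begin{equation}
\Psi_n(P)=\min\Big\{\frac1nE[c(X^n)]:\frac1n\sum_{i=1}^nP_{X_i}=P\Big\},\qquad\Psi(P)=\inf_n\Psi_n(P).
\end{equation}
Thus $\Psi(P)$ is the distortion of the best ordering of letters with frequencies $P$.

\begin{theorem}\label{thm:rigid}
Consider open loop encoding with $\mu=\pi$, and with $d$ bounded or as in Remark \ref{rem:mse}.
Assume that (\ref{eq:quasi}) holds and that the input is identifiable.
For $D>\Dmin$,
\begin{equation}\label{eq:Fsingle}
F(D)=\max\{\mathsf I(P):\Psi(P)\leq D\},
\end{equation}
and the maximizer $P^*$ is unique.
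Let $\cX^*$ be its support.
If also $F(D)<\max_P\mathsf I(P)$, then $\Cop(D)=F(D)$ if and only if there is a map $\ell:\cX^*\to\mathbb R$ with
\begin{equation}\label{eq:additive}
\sup_n\ \max_{x^n\in(\cX^*)^n}\Big|c(x^n)-\sum_{i=1}^n\ell(x_i)\Big|<\infty.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:rigid}.
\end{proof}

Under these hypotheses, (\ref{eq:F}) is tight only when the order of the letters in $\cX^*$ has no effect on the long-run distortion.
Our last general result shows that ergodicity alone does not make the tradeoff computable.

\begin{theorem}\label{thm:uncomp}
Fix open or closed loop encoding and a tolerance smaller than $\frac12\log2$.
Consider models with finite alphabets, rational probabilities, $|\cY|=2$, a $\{0,1\}$-valued distortion, and a stationary ergodic chain.
No algorithm, given such a model and a rational $D>\Dmin$, always returns $C(D)$ within that tolerance.
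In open loop this remains true when $T^2(s,\cdot)=\pi$ for all $s$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:uncomp}.
\end{proof}

The tolerance is the largest possible, because $0\leq C(D)\leq\log2$.

\section{Beam Pointing Examples}\label{sec:example}
Both examples have a stationary state and a noiseless communication link, and both satisfy (N1).
Feedback helps in the first and not in the second.

\subsection{Two-Beam Strategy with Missed Echoes}
The transmitter selects a beam $X_i\in\{0,1\}$, and the receiver sees $Y_i=X_i$.
Let $B_i=(B_{i,0},B_{i,1})$, where all the $B_{i,x}$ are independent fair bits, and let $S_i=(B_{i-1},B_i)$.
The echo is erased with probability $p\in(0,1)$, independently of everything else.
Otherwise $Z_i=(B_{i-1,X_i},B_{i,X_i})$.
At time $i$ the transmitter estimates $B_{i-1,0}\oplus B_{i-1,1}$ under Hamming distortion.
It therefore needs two consecutive echoes from different beams.
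Define
\begin{equation}
D_a=\frac{1-a(1-p)^2}{2},\qquad a^*=\frac{1}{1+e^{-H_b(p)/p}}.
\end{equation}

\begin{theorem}\label{thm:twobeam}
In the two-beam model $\Dmin=D_1$.
For $\frac12\leq a\leq1$,
\begin{equation}
\Cop(D_a)=H_b(a),\qquad
\Ccl(D_a)=\begin{cases}H_b(a),&a\leq a^*,\\[2pt] \log\dfrac1{a^*}+(1-a)\dfrac{H_b(p)}{p},&a>a^*,\end{cases}
\end{equation}
whereas $F(D_a)=\log2$ for all $\frac12\leq a<1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:twobeam}.
\end{proof}

For $a>a^*$ the closed loop curve is the tangent to $H_b$ at $a^*$, so feedback strictly helps.
A blind scheme errs with probability $1/2$ in its first slot, so every point of $\cL_k$ has $D\geq\Dmin+(1-p)^2/(2k)$.
Hence the order $1/k$ in Lemma \ref{lem:gap} cannot be improved.

\begin{remark}
Under the two alternating inputs $0101\cdots$ and $1010\cdots$, the echoes have the same law.
An equiprobable choice between them gives $I(X^i;Y_i|Z^{i-1})=\log2$ for every $i$.
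So the formula in \cite[Proposition 1]{nikbakht} also exceeds the capacity in this example for $\frac12<a<1$.
This does not concern the results of \cite{nikbakht} for $Z=Y$.
\end{remark}

\subsection{Beam Switching with Kalman Filtering}
Take the stable system of \cite{lb}, namely $S_i=-0.95S_{i-1}+N_i$ with $N_i\sim\mathcal N(0,0.2)$, under squared error.
Let $\cX=\{0,1,\mathsf s\}$ and $Y_i=X_i$, so that the receiver sees the sensing letter $\mathsf s$ as an erasure.
If $X_i=\mathsf s$, then $Z_i$ is $S_i$ plus independent $\mathcal N(0,1.5)$ noise.
Otherwise $Z_i=0$.

\begin{theorem}\label{thm:kalman}
In this model $\Ccl=\Cop$.
Moreover, $\Cop(D)<F(D)$ for every $D>\Dmin$ with $F(D)<\log3$, and in particular for $0.42\leq D\leq0.52$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:kalman}.
\end{proof}

\subsection{Numerical Results}
Table \ref{tab:rates} evaluates Theorem \ref{thm:twobeam} for $p=1/2$, where $a^*=4/5$.
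As $D$ decreases to $\Dmin$, an open loop encoder must switch beams in almost every slot, and its rate vanishes.
A closed loop encoder can still send data in the slot that follows a missed echo.

\begin{table}[h]
\centering
\caption{Rates in bits for the two-beam model with $p=1/2$.}
\label{tab:rates}
\begin{tabular}{ccccc}
\hline
$a$&$D_a$&$\Cop$&$\Ccl$&$F$\\
\hline
$0.5$&$0.4375$&$1$&$1$&$1$\\
$0.8$&$0.4$&$0.722$&$0.722$&$1$\\
$0.9$&$0.3875$&$0.469$&$0.522$&$1$\\
$\to1$&$\to0.375$&$0$&$0.322$&$1$\\
\hline
\end{tabular}
\end{table}

\appendices

\section{Proof of Lemma \ref{lem:gap} (Value of the initial state)}\label{app:gap}
The idea is that after $t$ letters there is an event of probability about $\alpha\delta^{t-1}$ on which the transmitter has lost the state.
On that event the rest of the scheme does no better than a blind one.
Elsewhere it cannot make up for the loss.

\subsection{Rewards}
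Fix $\lambda\geq0$ and let $r=\log|\cY|+\lambda\Dmax$.
Call an $n$-letter scheme \emph{primed} if $S_1\sim\pi$ and $U-S_1-S_2^n$.
Its reward is
\begin{equation}
J=I(U;Y^n|S^n)+\lambda\sum_{i=1}^n\big(\Dmax-E[d(S_i,\hat S_i)]\big)\in[0,nr].
\end{equation}
Let $\overline J_n$ and $\underline J_n$ be the suprema of $J$ over primed and blind schemes, respectively.
Appending letters cannot lower the reward, so $\overline J_n$ is nondecreasing in $n$.
An informed scheme becomes primed when $U$ is replaced by $(U,S_0)$, and $I(U;Y^k|S_0^k)\leq I(U,S_0;Y^k|S^k)$.
Hence
\begin{equation}\label{eq:support}
R-\lambda D\leq\overline J_k/k-\lambda\Dmax\qquad\text{for all }(R,D)\in\cU_k.
\end{equation}

Fix the maps of a $k$-letter scheme.
For a finite measure $\rho$ on pairs $(u,s_1)$, let $\Phi(\rho)$ be $|\rho|$ times the reward when $(U,S_1)\sim\rho/|\rho|$ and the later states follow $T$.
Set $\Phi(0)=0$.
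We use two properties of $\Phi$.

First,
\begin{equation}\label{eq:split}
\Phi(\rho)+\Phi(\rho')\leq\Phi(\rho+\rho')\leq\Phi(\rho)+\Phi(\rho')+|\rho+\rho'|\log2.
\end{equation}
To see this, let a bit $V$ record which of the two measures produced $(U,S_1)$.
Then $V-(U,S^k)-Y^k$, so
\[
I(U;Y^k|S^k)=I(V;Y^k|S^k)+I(U;Y^k|S^k,V).
\]
The first term lies in $[0,\log2]$, and the distortion is linear in the measure.
Since $\Phi\geq0$, (\ref{eq:split}) also shows that $\Phi$ is monotone.

Second, fix a kernel $K(du|s)$ and write $\sigma K$ for the measure $\sigma(ds)K(du|s)$.
Because the mutual information is conditioned on $S_1$,
\begin{equation}\label{eq:linear}
\Phi(\sigma K)=\int j(s)\,\sigma(ds)
\end{equation}
for a function $0\leq j\leq kr$ that does not depend on $\sigma$.

\subsection{Losing the State}
Fix $t,\alpha,\delta,\nu$, and put $\kappa=\alpha\delta^{t-1}$ and $\eta=\eta_1+\eta_2/\alpha$.
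Take a primed scheme of length $t+k$ with reward $J$.
Its last $k$ letters form a primed scheme with auxiliary variable $U'=(U,Z^t)$.
Let $\rho$ be the law of $(U',S_{t+1})$, and let $Y'$ and $S'$ denote the last $k$ outputs and states.
Then
\begin{align}
I(U;Y^{t+k}|S^{t+k})&\leq t\log|\cY|+H(Y'|S')-H(Y'|U,Y^t,Z^t,S^{t+k})\nonumber\\
&=t\log|\cY|+I(U';Y'|S'),
\end{align}
and therefore
\begin{equation}\label{eq:tail}
J\leq tr+\Phi(\rho).
\end{equation}

We define three more measures on the values of $(U',S_{t+1})$.
\begin{enumerate}
\item Let $\rho_1$ be the law obtained when $Z_i$ is drawn from $\nu_{X_i}$ for $2\leq i\leq t$.
Let $\bar\rho$ be its $U'$-marginal.
\item Let $\rho_2$ be obtained by using the sub-probability kernel $\nu_{X_i}\wedge\delta^{-1}P_{Z|XS}(\cdot|X_i,S_i)$ at those times instead.
Then $\rho_2\leq\rho_1$ and $\delta^{t-1}\rho_2\leq\rho$.
Given the states, the lost mass is at most the sum over $i$ of the largest one-step loss over $x$.
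Each $S_i$ has law $\pi$, so $|\rho_2|\geq1-\eta_2$.
\item In the experiment defining $\rho_1$, the law of $S_{t+1}$ given $(U',S_1)$ is $T^t(S_1,\cdot)$.
Let $\rho_3$ be obtained by replacing this kernel with $\pi\wedge\alpha^{-1}T^t(S_1,\cdot)$.
Then $\rho_3\leq\bar\rho\times\pi$, $\alpha\rho_3\leq\rho_1$, and $|\rho_3|=1-\eta_1$.
\end{enumerate}
Both $\rho_2$ and $\alpha\rho_3$ lie below the probability measure $\rho_1$, so
\[
|\rho_2\wedge\alpha\rho_3|\geq|\rho_2|+\alpha|\rho_3|-1\geq\alpha(1-\eta).
\]
Thus $\rho_*=\delta^{t-1}(\rho_2\wedge\alpha\rho_3)$ satisfies
\begin{equation}\label{eq:star}
\rho_*\leq\rho,\qquad\rho_*\leq\kappa\,\bar\rho\times\pi,\qquad|\rho_*|\geq\kappa(1-\eta).
\end{equation}
The product measure $\bar\rho\times\pi$ describes a blind scheme.
By monotonicity,
\begin{equation}\label{eq:lost}
\Phi(\rho_*)\leq\kappa\underline J_k.
\end{equation}

To bound $\Phi(\rho-\rho_*)$, let $\sigma$ be the state marginal of $\rho_*$.
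By (\ref{eq:star}), $\sigma\leq\kappa\pi$ and $|\kappa\pi-\sigma|\leq\kappa\eta$.
Take any primed $k$-letter scheme, with kernel $K(du|s_1)$ and reward $J'$.
On the disjoint union of the two auxiliary alphabets, the measure $(\rho-\rho_*)+\sigma K$ has state marginal $\pi$, so it defines a primed scheme.
By (\ref{eq:split}) and (\ref{eq:linear}),
\[
\overline J_k\geq\Phi(\rho-\rho_*)+\kappa J'-\kappa\eta kr.
\]
Taking the supremum over $J'$ gives
\begin{equation}\label{eq:kept}
\Phi(\rho-\rho_*)\leq(1-\kappa)\overline J_k+\kappa\eta kr.
\end{equation}
All these constructions preserve the open loop property.

Combining (\ref{eq:split}), (\ref{eq:tail}), (\ref{eq:lost}) and (\ref{eq:kept}), and using $\log2\leq r$, we obtain
\begin{equation}
\overline J_k\leq\overline J_{t+k}\leq(t+1)r+\kappa\underline J_k+(1-\kappa)\overline J_k+\kappa\eta kr.
\end{equation}
Rearranging and optimizing over the parameters yields
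\begin{equation}\label{eq:Jgap}
(\overline J_k-\underline J_k)/k\leq\xi_k\big(\log|\cY|+\lambda\Dmax\big).
\end{equation}
The set $\cL_k$ is the region under a closed, proper, concave, nondecreasing function of $D$.
It is therefore the intersection over $\lambda\geq0$ of the half-planes $R-\lambda D\leq\underline J_k/k-\lambda\Dmax$.
Now (\ref{eq:gap}) follows from (\ref{eq:support}) and (\ref{eq:Jgap}).

\subsection{Decay of the Gap}
If $\nu\ll P$, then $|\nu\wedge\delta^{-1}P|\to1$ as $\delta\to0$.
Under (N1), take $\alpha=1$.
By dominated convergence, $\eta_1$ is small for large $t$, and for that $t$ the term $\eta_2$ is small for small $\delta$.
Under (N2), take $t=1$, so that $\eta_2=0$, and take $\alpha$ small.
Letting $k\to\infty$ last gives $\xi_k\to0$ in both cases.

If $\cS$ is finite, the parameters can be chosen so that, for all $s$ and $x$,
\begin{equation}\label{eq:minor}
T^t(s,\cdot)\geq\alpha\pi,\qquad\text{and}\qquad P_{Z|XS}(\cdot|x,s)\geq\delta\nu_x\ \text{ if }t>1.
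\end{equation}
Under (N2), take $t=1$.
Under (N1), ergodicity gives the first inequality with $\alpha=1/2$ and $t$ large.
Also, the finite minimum $\bigwedge_sP_{Z|XS}(\cdot|x,s)$ is nonzero, and we take its normalization as the new $\nu_x$.
With (\ref{eq:minor}) we have $\eta_1=\eta_2=0$, so $\xi_k\leq(t+1)/(k\alpha\delta^{t-1})$.

\section{Proof of Theorem \ref{thm:main} (General capacity)}\label{app:main}
\subsection{Converse Proof}
Take a code satisfying (\ref{eq:ach}).
Since $W$ is independent of the states, Fano's inequality gives
\begin{equation}\label{eq:fano}
(1-\varepsilon)\log M-\log2\leq I(W;Y^n|S_0^n).
\end{equation}
Let $b=\lfloor n/k\rfloor$.
For $0\leq j<b$, let the subscript $(j)$ denote the times $jk+1,\dots,jk+k$, and put $U_j=(W,Z^{jk})$.
Then
\begin{align}
I(W;Y^n|S_0^n)&\leq k\log|\cY|+\sum_{j}\Big[H(Y_{(j)}|S_{jk},S_{(j)})-H(Y_{(j)}|U_j,Y^{jk},S_0^n)\Big]\nonumber\\
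&=k\log|\cY|+\sum_jI(U_j;Y_{(j)}|S_{jk},S_{(j)}).
\end{align}
The equality holds because the law of $Y_{(j)}$ given $(U_j,Y^{jk},S_0^n)$ depends only on $(U_j,S_{(j)})$.

We have $U_j-S_{jk}-S_{(j)}$, so block $j$ is an informed scheme, except that its initial state has law $\mu T^{jk}$.
Keep the conditional law of $U_j$ given $S_{jk}$, and change the law of $S_{jk}$ to $\pi$.
The two quantities in (\ref{eq:pair}) change by at most $\beta_{jk}\log|\cY|$ and $\beta_{jk}\Dmax$.
Now average over $j$, and let $n\to\infty$ and $\varepsilon\to0$.
Since $\beta_{jk}\to0$ and $\cU_k$ is closed and convex, we obtain $\cC\subseteq\cU_k$.

If $\mu=\pi$, the whole code is a blind $n$-letter scheme with $U=W$.
In that case (\ref{eq:fano}) also gives
\begin{equation}\label{eq:statconv}
\cC\subseteq\cl\bigcup_n\cL_n.
\end{equation}

\subsection{Achievability Proof}
Fix a blind $k$-letter scheme with information $kR_0$ and average distortion $D_0$.
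Let $P(y^k|u,s^k)$ be its output law, and let $P(y^k|s^k)$ be the average of this law over $P_U$.
Define
\[
\imath(u,y^k,s^k)=\log\frac{P(y^k|u,s^k)}{P(y^k|s^k)}.
\]
Take $n=bk$ and $M=\lceil e^{nR}\rceil$ with $0<R<R_0$.
If $R_0=0$, take $M=1$ and skip the decoding steps.
\begin{enumerate}
\item \textit{Codebook generation:}
Draw $U_j(m)$ independently from $P_U$, for each block $j$ and message $m$.
\item \textit{Encoding:}
In block $j$, run the scheme with $U_j(m)$, using only the measurements of that block.
\item \textit{Decoding:}
Output the unique $m$ for which $\sum_j\imath(U_j(m),Y_{(j)},S_{(j)})>\log M+\sqrt n$, if there is one.
\item \textit{Estimation:}
Use the estimators of the scheme in each block.
Their dependence on $m$ is removed in step 6.
\item \textit{Analysis of probability of error:}
By Markov's inequality, each wrong message passes the test with probability at most $e^{-\sqrt n}/M$.
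Suppose first that $\mu=\pi$.
The sequence $(S_{(j)})$ is then stationary and mixing.
The triple $(U_j(W),Y_{(j)},S_{(j)})$ is a function of $S_{(j)}$ and independent i.i.d.\ randomness, so these triples form an ergodic sequence.
The variable $\imath$ is integrable because $\cY$ is finite, and its average over the blocks converges almost surely to $kR_0$.

For general $\mu$, the law of all the triples from block $j$ onward is within $\beta_{jk}$ of the stationary law.
Convergence of the average is unaffected by finitely many terms, so it has probability at least $1-\beta_{jk}$ for every $j$, and hence probability one.
Thus the error probability, averaged over codebooks, tends to zero.
\item \textit{Analysis of expected distortion:}
Averaged over codebooks, the distortion of each message is at most $D_0+\Dmax\frac1b\sum_j\beta_{jk}$, which is below $D_0+\varepsilon$ for large $b$.
By Markov's inequality, a given message has distortion at most $D_0+2\varepsilon$ with probability at least $\varepsilon/(D_0+2\varepsilon)$ over the codebook.
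Its error probability is at most $\varepsilon$ with probability tending to one.
So some codebook has a fraction of messages, bounded away from zero, with both properties.
We keep only these, at no asymptotic loss of rate.

On the event $\{W=m,X^i=x^i\}$, the joint law of $(S^i,Z^i)$ is proportional to its law under the fixed input $x^i$, restricted to a set of values of $z^{i-1}$.
Hence
\begin{equation}\label{eq:posterior}
\text{the law of $S_i$ given $(W,X^i,Z^i)$ is the posterior for the fixed input $X^i$.}
\end{equation}
Among the finitely many estimates proposed by the different messages, choose one of least posterior risk.
This estimator depends only on $(X^i,Z^i)$, and it does not increase the distortion.
\end{enumerate}
Since $\cC$ is closed, $\cL_k\subseteq\cC$.
This completes part (a).

\subsection{Parts (b) and (c)}
If the model is noisy, Lemma \ref{lem:gap} and part (a) give
\[
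\bigcap_k\cU_k\subseteq\cl\bigcup_k\cL_k\subseteq\cC\subseteq\bigcap_k\cU_k.
\]
If $\mu=\pi$, then $\cC=\cl\bigcup_k\cL_k$ by (\ref{eq:statconv}).

When independent copies of a blind scheme are concatenated, both the information and the distortion add.
So $\cL_k\subseteq\cL_{kl}$ for all $l$, and $\cC$ is convex.
Hence $C$ is concave, and it is continuous on $(\Dmin,\infty)$.

By part (a), every term of the sequences in (\ref{eq:closed}) and (\ref{eq:open}) is at most $C(D)$.
By continuity, some blind $k$-letter scheme has distortion strictly below $D$ and rate at least $C(D)-\varepsilon$.
Concatenate $\lfloor n/k\rfloor$ copies of it and pad to length $n$.
The result is feasible for all large $n$, which proves that both limits equal $C(D)$.

\subsection{Squared Error}
Let $\phi_a$ be the projection onto the ball of radius $a$.
The distortion $d_a(s,\hat s)=\|\phi_a(s)-\phi_a(\hat s)\|^2$ is bounded and is at most the squared error.
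Let $\tau_a$ be the supremum over $i$ of the $L^2$ norm of $S_i-\phi_a(S_i)$, under both initial laws $\mu$ and $\pi$.
Uniform integrability implies that $\pi$ has a finite second moment and that $\tau_a\to0$.

Suppose that a code or scheme has average $d_a$-distortion $\Delta$.
By Minkowski's inequality, applying $\phi_a$ to its estimates gives squared error at most $(\sqrt\Delta+\tau_a)^2$.
Therefore each of the closed sets $\cC$, $\bigcap_k\cU_k$ and $\cl\bigcup_k\cL_k$ is the intersection over $a$ of its version for $d_a$.
The set identities carry over.
The limits follow as above, with the estimate $0$ in the padded slots.

\section{Proof of Lemma \ref{lem:quasi} (Almost additive cost)}\label{app:quasi}
The upper bound holds by stationarity, since the estimator may discard the measurements made during $v$.
The lower bound is a form of exponential forgetting of the filter (see \cite{legland}), which we prove directly.

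Fix an input word, and let $\epsilon_i=I(S_0;S_i|Z^i)\leq\log|\cS|$.
By (\ref{eq:minor}), the conditional law of $V=(Z_{i+1}^{i+t},S_{i+t})$ given $S_i=s$ dominates $\kappa=\alpha\delta^{t-1}$ times a law that does not depend on $s$.
So $V$ can be generated from a copy of $S_i$ that is erased independently with probability $\kappa$.
Consequently,
\begin{equation}
\epsilon_{i+t}\leq I(S_0;V|Z^i)\leq(1-\kappa)\epsilon_i.
\end{equation}
By Pinsker's inequality, the law of $(S_0,S_i,Z^i)$ is within $\sqrt{\epsilon_i/2}$ of the law under which $S_0$ and $S_i$ are conditionally independent given $Z^i$.
Knowing $S_0$ therefore lowers the Bayes risk at time $i$ by at most $\Dmax\sqrt{\epsilon_i/2}$.
The sum of these terms is bounded by a constant $L$ that does not depend on the word.

For the input $vw$, reveal the last state of the segment $v$ to the estimators of the segment $w$.
This cannot raise their risk, and it makes the earlier measurements useless.
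Their total risk is then at least $c(w)-L$.

\section{Proof of Theorem \ref{thm:rigid} (Tightness of the marginal formula)}\label{app:rigid}
\subsection{Evaluation of $F$}
Each $\Psi_n$ is convex and piecewise linear.
By the upper bound in (\ref{eq:quasi}), the sequence $n\Psi_n(P)$ is subadditive, so $\Psi_n\to\Psi$.
Cut an input of length $bk$ into $b$ blocks and average their laws.
The lower bound in (\ref{eq:quasi}) then gives $\Psi_{bk}\geq\Psi_k-L/k$.
Hence $\Psi_k-L/k\leq\Psi\leq\Psi_k$, and $\Psi$ is convex and continuous.
By Theorem \ref{thm:main}(c), $\Dmin=\min_P\Psi(P)$.

If $E[c(X^n)]\leq nD$, the average marginal $P$ of $X^n$ satisfies $\Psi(P)\leq D$.
By concavity, $\frac1n\sum_i\mathsf I(P_{X_i})\leq\mathsf I(P)$.

Conversely, suppose that $\Psi(P)<D$, and choose $k$ with $\Psi_k(P)<D$.
Concatenate independent blocks attaining $\Psi_k(P)$, and shift the sequence by a uniform offset in $\{0,\dots,k-1\}$.
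Every marginal is then $P$, and the expected cost is at most $n\Psi_k(P)+O(k)$.
This input is feasible in (\ref{eq:F}) for large $n$.
Since $D>\Dmin$ and $\Psi$ is convex, such laws $P$ are dense in $\{\Psi\leq D\}$.
This proves (\ref{eq:Fsingle}).

Identifiability with $k=1$ makes $\mathsf I$ strictly concave, so $P^*$ is unique.
From now on assume that $F(D)<\max_P\mathsf I(P)$.
Then $\Psi(P^*)=D$, since otherwise a small step toward the unconstrained maximizer would improve on $P^*$.

\subsection{Sufficiency}
Assume (\ref{eq:additive}).
Every input with average marginal $P^*$ uses only letters of $\cX^*$, so $\sum_xP^*(x)\ell(x)=\Psi(P^*)=D$.
The i.i.d.\ input with law $P^*$ then has rate $F(D)$, and its distortion tends to $D$.
By Theorem \ref{thm:main}, $\Cop(D)\geq F(D)$.
The reverse inequality follows from (\ref{eq:open}) and $I(X^n;Y^n|S^n)\leq\sum_iI(X_i;Y_i|S_i)$.

\subsection{Necessity}
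Assume that $\Cop(D)=F(D)$.
By (\ref{eq:open}), there are inputs with $E[c(X^n)]\leq nD$ and $\frac1nI(X^n;Y^n|S^n)\to F(D)$.
Fix $k$.
Let $\tilde P$ be a limit point of the average law of the $\lfloor n/k\rfloor$ blocks of $X^n$.
Let $\tilde P_1,\dots,\tilde P_k$ be its marginals, and let $\bar P$ be their mean.
Continuity of $\Psi$ gives $\Psi(\bar P)\leq D$.
Since the channel is memoryless and mutual information is concave in the input law,
\begin{equation}
F(D)\leq\frac1kI_{\tilde P}(X^k;Y^k|S^k)\leq\frac1k\sum_{i=1}^k\mathsf I(\tilde P_i)\leq\mathsf I(\bar P)\leq F(D).
\end{equation}
All four inequalities are therefore equalities.
The last two force $\tilde P_i=P^*$ for every $i$.
The second forces $P_{Y^k|S^k}=\prod_iP_{Y_i|S_i}$.
By identifiability, $\tilde P$ is the i.i.d.\ law with marginal $P^*$.
Applying (\ref{eq:quasi}) to the blocks of $X^n$ now gives
\begin{equation}\label{eq:iidcost}
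E[c(X^k)]\leq kD+L\qquad\text{for every $k$, with $X^k$ i.i.d.\ }P^*.
\end{equation}

The remaining step parallels a known fact in ergodic optimization: a regular cost with a fully supported minimizing measure has the same average along all orbits \cite{jenkinson}.
The law $P^*$ is in the relative interior of the simplex on $\cX^*$.
So there is a map $\ell$ with $\sum_xP(x)\ell(x)\leq\Psi(P)$ on that simplex, with equality at $P^*$.
For words over $\cX^*$, put $e(w)=c(w)-\sum_i\ell(w_i)$.
A word $w$ of length $n$ and type $P$ has $c(w)\geq n\Psi(P)$, so $e\geq0$.
By (\ref{eq:iidcost}), $E[e(X^k)]\leq L$ for all $k$.

Suppose that $e(w)>2L$ for some word $w$.
A word containing $N$ disjoint copies of $w$ splits into these copies and at most $N+1$ other pieces.
By (\ref{eq:quasi}), its value of $e$ is at least $N(e(w)-2L)$.
The expected number of disjoint copies of $w$ in $X^k$ tends to infinity with $k$, which contradicts $E[e(X^k)]\leq L$.
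Hence $0\leq e\leq2L$, which is (\ref{eq:additive}).

\section{Proof of Theorem \ref{thm:uncomp} (Uncomputability)}\label{app:uncomp}
A probabilistic finite automaton has a finite alphabet $\Sigma$, a finite state set $\mathcal Q$, a start state $q_0$, an accepting set $\mathcal F$, and a rational stochastic matrix $\Pi_a$ for each $a\in\Sigma$.
Let $\acc(w)$ be the probability that it ends in $\mathcal F$ after reading $w$, and let $v=\sup_w\acc(w)$.
We use the following result of \cite{condon,madani}.
\emph{For each fixed $\epsilon\in(0,1/2)$, no algorithm decides whether $v>1-\epsilon$ or $v\leq\epsilon$, given an automaton for which one of the two holds.}

\subsection{Common Reduction}
An input consists of a command and a data bit.
One of the commands is \textsf{probe}.
The output $Y_i$ is a fair coin in a probe slot, and it is the data bit otherwise.
The state contains a key bit $K_i^*$ and a fresh fair bit $B_i$, and the task is to estimate $B_i$ under Hamming distortion.
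The measurement includes $B_i$ in a probe slot and $B_i\oplus K_i^*$ otherwise.
Thus $\Dmin=0$, and outside the probe slots, estimating $B_i$ is the same as estimating $K_i^*$.

For each encoding mode we complete the model so that two properties hold.
\begin{itemize}
\item[(P1)] For every code, given that slot $i$ is not a probe, the estimate of $K_i^*$ errs with probability at least $(1-v)/2$.
\item[(P2)] For every word $w$, some message-independent rule for the commands never probes, and its error probability tends to $(1-\acc(w))/2$.
\end{itemize}

Take a rational $\epsilon$ and $D=\epsilon/2$.
If $v>1-\epsilon$, then (P2) with uncoded data bits gives $C(D)=\log2$.
Suppose instead that $v\leq\epsilon$, and let $\theta$ be the expected fraction of slots in which a code does not probe.
Then
\[
I(W;Y^n|S^n)\leq\sum_i\big(\log2-H(Y_i|X_i)\big)=n\theta\log2,
\]
and by (P1) the distortion is at least $\theta(1-\epsilon)/2$.
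So $C(D)\leq\frac{\epsilon}{1-\epsilon}\log2$.
For small $\epsilon$, an approximation within the given tolerance would separate the two cases, which is impossible.

\subsection{Open Loop Model}
Add two states $\top,\bot$ and a letter $\#$ to the automaton.
The letter $\#$ sends $\mathcal F\cup\{\top\}$ to $\top$ and all other states to $\bot$.
The letters of $\Sigma$ send $\top$ and $\bot$ to $\bot$.

Let $K_i=(K_{i,q})_q$ consist of fresh fair bits, one for each state of the enlarged automaton.
Put $S_i=(K_{i-1},K_i,B_i)$ and $K_i^*=K_{i,\top}$.
Then $T^2(s,\cdot)=\pi$.
The commands other than \textsf{probe} add the following to the measurement.
\begin{itemize}
\item The command \textsf{start} reveals $K_{i,q_0}$.
\item Under a command $a\in\Sigma\cup\{\#\}$, the channel draws $G_i(q)\sim\Pi_a(q,\cdot)$ independently for each $q$.
It reveals $G_i$ and all the bits $K_{i-1,q}\oplus K_{i,G_i(q)}$.
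\end{itemize}

Fix the commands and condition on the maps $G_j$.
Form a graph on the pairs $(j,q)$ with $j\leq i$, joining $(j-1,q)$ to $(j,G_j(q))$ whenever $G_j$ was drawn.
Mark $(j,q_0)$ at each start time $j$.
The measurements reveal the key bits at marked vertices and the parities along edges.
The components involving $B_j$ reveal nothing about the keys.
So $K_{i,\top}$ is known if the component of $(i,\top)$ contains a marked vertex, and it is uniform otherwise.

Each vertex has at most one edge to the next level.
The component of $(i,\top)$ therefore consists of the vertices whose forward path ends there.
No edge enters the level of a start or a probe, so only the latest start matters.
The path from its marked vertex is a run of the automaton.
This run can end in $\top$ only if the commands since the start are a word $w$ over $\Sigma$ followed by one or more letters $\#$, and then it does so with probability $\acc(w)$.
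This proves (P1).
The commands $\textsf{start},w,\#,\#,\dots$ give (P2).

\subsection{Closed Loop Model}
Let $A_i$ be i.i.d.\ and uniform on $\Sigma\cup\{\$\}$.
Put $Q_i=q_0$ if $A_i=\$$, and draw $Q_i\sim\Pi_{A_i}(Q_{i-1},\cdot)$ otherwise.
Let $K_i^*=K_i$ be a fresh fair bit, and let $S_i=(A_i,Q_i,K_{i-1},K_i,B_i)$.
The resets make this chain ergodic.
Under its stationary law, $\PP(Q_j\in\mathcal F|A^j)$ is an average of acceptance probabilities, so it is at most $v$.

The channel draws a noise bit $N_i$, which is $0$ if $Q_i\in\mathcal F$ and is fair otherwise.
Every measurement includes $A_i$.
There are two commands besides \textsf{probe}.
\begin{itemize}
\item The command \textsf{load} reveals $V_i=K_i\oplus N_i$.
\item The command \textsf{hold} reveals $V_i=K_i\oplus K_{i-1}$.
\end{itemize}
At time $0$ and in probe slots, define $V_i=K_i$, which is not revealed.
Let $V_i'$ be the component of the measurement that involves $B_i$.

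Because $(K_i,B_i)$ is fresh at each step, under any code the bits $V_i,V_i'$ are i.i.d.\ fair and independent of $(W,A^n,Q_0^n,N^n)$.
At time $i$ the transmitter knows $W$, $A^i$, the bits $V_j'$, and the revealed bits $V_j$, for $j\leq i$.
Its commands are functions of this knowledge.
Given this knowledge, each unrevealed $V_j$ is therefore still fair, and $N_j=1$ has probability
\begin{equation}\label{eq:N}
\tfrac12\big(1-\PP(Q_j\in\mathcal F|A^j)\big)\in\big[\tfrac{1-v}2,\tfrac12\big].
\end{equation}

Suppose that slot $i$ is not a probe.
Let $\tau\leq i$ be the last time whose command is not \textsf{hold}, with $\tau=0$ if there is none.
The transmitter knows $\tau$ and $K_i\oplus K_\tau$.
If $\tau$ is $0$ or a probe time, then $K_\tau=V_\tau$ is fair.
Otherwise $K_\tau=V_\tau\oplus N_\tau$ with $V_\tau$ known, and (\ref{eq:N}) applies.
This proves (P1).

For (P2), load in every slot until the observed letters end with $\$w$, and hold from then on.
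The waiting time is almost surely finite.
At the last load, $N_\tau=1$ with probability $(1-\acc(w))/2$.

\section{Proof of Theorem \ref{thm:twobeam} (Two-beam capacity)}\label{app:twobeam}
Let $E_i=1$ if echo $i$ is received and $E_i=0$ otherwise.
Let $V_i=X_i\oplus X_{i-1}$.
The two bits of $B_{i-1}$ can appear only in $Z_{i-1}$ and $Z_i$.
By (\ref{eq:posterior}), for $i\geq2$ their parity is known if $V_i=E_{i-1}=E_i=1$, and it is uniform otherwise.
The optimal distortion at time $i$ is thus
\begin{equation}\label{eq:twodist}
\tfrac12\big(1-(1-p)^2\,\PP(V_i=1|E_{i-1}=1)\big).
\end{equation}
It follows that $\Dmin=D_1$.
An alternating input with a uniform first letter has uniform marginals, and its distortion tends to $D_1$.
Hence $F(D_a)=\log2$ for $a<1$.

\subsection{Converse Proof}
The triple $(W,S^n,E^{i-2})$ is independent of $E_{i-1}$.
It determines $X^{i-1}$ and the map $\varphi_i:\{0,1\}\to\{0,1\}$ that takes $E_{i-1}$ to $V_i$.
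Therefore
\begin{equation}
I(W;Y_i|Y^{i-1},S^n)\leq H(V_i)-H(V_i|W,S^n,E^{i-2})=I(\varphi_i;V_i).
\end{equation}
For $\theta\in[\frac12,1)$, let $\Lambda_\theta(\varphi)$ be the relative entropy of the law of $\varphi(E_{i-1})$ with respect to the Bernoulli$(\theta)$ law.
Then $I(\varphi_i;V_i)\leq E[\Lambda_\theta(\varphi_i)]$.
Consider the inequality
\begin{equation}\label{eq:dual}
\Lambda_\theta(\varphi)\leq\log\frac1\theta+\mathbf 1\{\varphi(1)=0\}\log\frac\theta{1-\theta}.
\end{equation}
It is an equality for the two constant maps.
It holds for the negation, because $\theta\geq\frac12$.
For the identity,
\[
\Lambda_\theta(\varphi)=\log\frac1\theta+p\log\frac\theta{1-\theta}-H_b(p),
\]
so (\ref{eq:dual}) holds when $\theta\leq a^*$, with equality at $\theta=a^*$.

By (\ref{eq:twodist}), distortion $D_a$ requires the time average of $\PP(\varphi_i(1)=0)$ to be asymptotically at most $1-a$.
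If (\ref{eq:dual}) holds for all the maps in use, Fano's inequality gives
\begin{equation}
R\leq\log\frac1\theta+(1-a)\log\frac\theta{1-\theta}.
\end{equation}
In closed loop, take $\theta=\min\{a,a^*\}$.
In open loop only constant maps occur, so take $\theta=a$, or let $\theta\to1$ if $a=1$.

\subsection{Achievability Proof}
Set $X_1=0$, and let a codeword be a sequence of maps $\varphi_i$, as in \cite{shannon}.
The receiver recovers $V_i=\varphi_i(E_{i-1})$, which is the output of a memoryless channel with input $\varphi_i$.
By (\ref{eq:twodist}), the distortion is a per-letter cost on this channel.
The coding theorem with an input cost \cite{gallager} therefore achieves $I(\varphi;V)$ at distortion $D_a$ whenever $\PP(\varphi(1)=1)=a$.

Constant maps give the open loop rate $H_b(a)$.
For $a=1$, use the identity with probability $(1-a^*)/p$ and the constant map $1$ otherwise.
This is a valid law, since $1-a^*\leq e^{-H_b(p)/p}\leq p$.
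Then $\PP(V=1)=a^*$, and the equality cases of (\ref{eq:dual}) give $I(\varphi;V)=\log(1/a^*)$.
Time sharing between $a=a^*$ and $a=1$ gives the rest of the closed loop curve.

\section{Proof of Theorem \ref{thm:kalman} (Beam switching)}\label{app:kalman}
By (\ref{eq:posterior}), under any code the posterior of $S_i$ is Gaussian, with a variance $\sigma_i^2$ determined by $X^i$.
With $u_i=0.9025\,\sigma_{i-1}^2+0.2$, the Kalman recursion is
\begin{equation}\label{eq:riccati}
\sigma_i^2=\begin{cases}1.5u_i/(u_i+1.5),&X_i=\mathsf s,\\ u_i,&\text{otherwise}.\end{cases}
\end{equation}
A closed loop code thus has distortion at least $E[c(X^n)]/n$, and $I(W;Y^n|S^n)\leq H(X^n)$.
The blind open loop scheme with the same law of $X^n$ attains both values.
By Fano's inequality and Remark \ref{rem:mse}, $\Ccl=\Cop$.

Both maps in (\ref{eq:riccati}) are increasing and $0.9025$-Lipschitz in $\sigma_{i-1}^2$, and the variances stay in $[0,0.2/0.0975]$.
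Changing the initial variance therefore changes the total cost by a bounded amount, so (\ref{eq:quasi}) holds.
The input is identifiable because $Y=X$.

For $D>\Dmin$, some law of full support is feasible in (\ref{eq:Fsingle}).
Entropy has infinite inward slope at the boundary of the simplex, so $P^*$ has full support.
Solving for the fixed points of (\ref{eq:riccati}) and of the composition of its two maps gives the following long-run distortions, to three decimals:
\[
0.416\ \text{ for }\mathsf{sss}\cdots,\qquad 2.051\ \text{ for }000\cdots,\qquad 0.600\ \text{ for }\mathsf s0\mathsf s0\cdots.
\]
Under (\ref{eq:additive}) the third value would be the mean of the first two, which it is not.
Theorem \ref{thm:rigid} then gives $\Cop(D)<F(D)$ whenever $F(D)<\log3$.

Finally, $\Dmin<0.416$.
By monotonicity of (\ref{eq:riccati}), every sensing slot costs at least $0.415$ and every other slot at least $0.575$.
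So $\Psi$ exceeds $0.52$ at the uniform law, and $F(D)<\log3$ for $0.42\leq D\leq0.52$.

\end{document}
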